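# Regular Inference for Parameterized Systems with Nearly Linearly Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular inference builds a state machine model of a component from membership and equivalence queries. Berg, Jonsson and Raffelt adapted it to machines whose transitions carry conjunctive guards over $k$ boolean parameters. Their query bounds are linear in the number of transitions of an *expanded* machine, which can be exponentially larger than the smallest machine. We remove the expansion at the cost of logarithmic factors. Any machine with $n$ states and $m$ transitions can be inferred with $O(m\lambda)$ equivalence queries and $O(m\lambda(n+\log c))$ membership queries, where $c$ bounds the length of counterexamples and $\lambda=O(\log k+\log m\log\log m)$. The main new result is that a partition of the parameter space into $t$ guards can be described with nearly linearly many bits, although its guards may contain quadratically many literals. If conjectures may be large, $O(m(\lambda+\log n))$ queries suffice in total, and we prove a nearly matching lower bound. The results extend to integer parameters with interval guards.

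## 1 Introduction

Model-based testing and verification need a model of the component under study. When none is available, one can be inferred from observations by Angluin's algorithm [Ang87]. Its cost grows with the input alphabet, and the alphabet of a protocol entity is exponential in the number of message parameters.

Berg, Jonsson and Raffelt [BJR06] addressed this problem for *parameterized systems*, whose transitions are labeled by an action from a set $Act$ and a conjunction of literals. Their algorithm asks at most $n+\hat m-n|Act|$ equivalence queries and $O(c\hat mn)$ membership queries. Here $\hat m$ is the number of transitions of a minimal *expanded* system, in which all guards for a given state and action test the same parameters. They state the goal of a cost proportional to the size of the system itself, and expansion is the obstacle to it. A state that tests $p_1\wedge\dots\wedge p_k$ needs only $k+1$ transitions, but it needs $2^k$ after expansion.

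Later work treats alphabet abstractions [IHS13], ordered alphabets [MM15] and general symbolic automata [AD18]. Argyros and D'Antoni [AD18] reduce the inference of an automaton to the inference of its guards. Arbitrary propositional guards cannot be inferred efficiently [FFZ23]. For a partition into $t$ conjunctions, however, one can use Bshouty's algorithm [Bsh95], with $O(t^2)$ equivalence queries, or multiplicity automata [BBB+00], with $O(tk)$. Polynomial bounds without expansion thus follow from known results.

With unlimited computation one can use the halving algorithm [Lit88], whose cost is the length of a description of the partition. The known descriptions list either all the guards or a separating literal for each pair of guards; see [BMSS26]. All these bounds are quadratic in $t$ when $k$ is comparable to $t$. A decision tree has a short description, but the guards of a parameterized system need not come from a decision tree.

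In this paper we make the *total* number of queries nearly linear in the number of transitions, for arbitrary parameterized systems. There are two ingredients.

1. We show that every partition into $t$ guards has a description of $O(t(\log k+\log t\log\log t))$ bits. For $k\ge t$ this is optimal up to the factor $\log\log t$.
2. We infer these partitions by a vote that remains valid when new states are discovered, so that no work is repeated.

We let parameters take $N\ge2$ values; the setting of [BJR06] is $N=2$. Let $\Delta\le m$ be the largest number of transitions for one state and action, and put

$$\lambda=\log(kN)+\log(2\Delta)\log\log(4\Delta),\qquad \ell=1+\lceil\log\min(k,\Delta)\rceil .$$

Logarithms are binary. The bounds compare as follows.

| | Equivalence queries | Membership queries |
|---|---|---|
| [BJR06] | $n+\hat m-n\lvert Act\rvert$ | $O(c\hat mn)$ |
| Theorem 2(a,b) | $O(m\lambda)$ | $O(m\lambda(n+\log c))$ |
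| Theorem 2(c), large conjectures | $O(m(\lambda+\log n))$ | none |
| Theorem 3 | $n+\ell(m-n\lvert Act\rvert)$ | $O(m(\Delta^2+\ell(n+\log c)+\log kN))$ |

Theorem 2 is the main result. As in [BJR06], the measure of cost is the number of queries. The bounds in the second row can be achieved in expected polynomial time with a SAT oracle. Theorem 3 is a supplement that needs no such oracle but asks more membership queries. Theorem 4 shows that $\Omega(m\log(nkN))$ queries are necessary. Unlike the conjectures of [BJR06], our intermediate conjectures need not have short descriptions by conjunctive guards.

**Organization.** Section 2 reduces inference to the prediction of single transitions. Section 3 defines parameterized systems and counts their partitions. Section 4 gives the algorithms and their query complexity. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Inference of Finite Automata from Predictors

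Let $L\subseteq\Sigma^*$ be the unknown language, with characteristic function $\chi$, and suppose that it is accepted by a deterministic finite automaton (DFA) with $n$ states. A *membership query* returns $\chi(w)$. An *equivalence query* proposes a DFA. The answer is either that it accepts $L$, or a counterexample of length at most $c$, where $c\ge2$.

The learner keeps a set $U$ of prefixes and a set $E$ of suffixes, both initially $\{\varepsilon\}$. Write $row(u)=(\chi(uv))_{v\in E}$. The words in $U$ will have pairwise distinct rows. They therefore reach distinct states in every DFA for $L$, and $|U|\le n$.

A *predictor* supplies a guess for $row(ua)$, where $u\in U$ and $a\in\Sigma$. The guesses define a conjecture as follows.

- The states are the words in $U$, and $\varepsilon$ is initial.
- The state $u$ is accepting if $\chi(u)=1$.
- The $a$-successor of $u$ is the word in $U$ whose row is the guess for $row(ua)$, or $\varepsilon$ if there is none.

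A *mistake* is a pair $(u,a)$ for which the guess is wrong. We process counterexamples by the binary search of Rivest and Schapire [RS93].

**Lemma 1.** *Given a counterexample, $O(n+\log c)$ membership queries suffice either to find a mistake, or to add one word to $U$ and at most one word to $E$ while keeping the rows distinct.*

*Proof.* Inductively $|E|\le|U|\le n$. Let $a_1\cdots a_r$ be the counterexample, and let $u_i$ be the state of the conjecture after $i$ symbols. The value $\chi(u_ia_{i+1}\cdots a_r)$ differs for $i=0$ and $i=r$. Binary search therefore finds a transition from $u$ to $u'$ on $a$, and a suffix $v$, with $\chi(uav)\ne\chi(u'v)$.

Query $row(ua)$. If it differs from the guess, we have a mistake. If it equals the guess but is not the row of a word in $U$, add $ua$ to $U$. Otherwise it equals $row(u')$, and we add $ua$ to $U$ and $v$ to $E$. □

Hence the number of equivalence queries is at most $n$ plus the number of mistakes found. The final conjecture is a minimal DFA for $L$.

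## 3 Guards of Parameterized Systems

Let $D=\{0,\dots,N-1\}$. Each action $\alpha\in Act$ has an arity at most $k$, where $k\ge1$. A symbol is a term $\alpha(x)$, where $x$ is a tuple over $D$ of that arity. A *guard* is a satisfiable conjunction of constraints $p_i\ge b$ and $p_i<b$. It denotes a *box*, that is, a product of nonempty intervals.

**Definition 1.** A *parameterized system* consists of a finite set of states, an initial state, a set of accepting states, and transitions labeled by an action and a guard. For each state and action, the guards must partition the set of parameter tuples. □

Such a system denotes a DFA in the evident way. Our aim in this section is the following bound.

**Theorem 1 (Counting Theorem).** *The number $A(t)$ of partitions of $D^k$ into at most $t$ boxes satisfies*

$$\log A(t)=O\bigl(t\,(\log(kN)+\log(2t)\log\log(4t))\bigr).$$

For $N=2$ and $k\ge t$, decision lists already give $k(k-1)\cdots(k-t+2)\ge(k/e)^{t-1}$ partitions. It is essential that the boxes cover $D^k$. Any $t$ points are disjoint boxes, and describing them can take $\Omega(tk)$ bits.

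Fix a partition $G_1,\dots,G_t$ with $t\ge2$. For a set $B$ of coordinates, let $d(B)$ be the dimension of the real span of the indicator functions of the projections of $G_1,\dots,G_t$ to $B$. In particular $d(\emptyset)=1$.

The next lemma is a special case of the splitting theorem of Lovitz and Petrov [LP21]. We give a direct proof.

**Lemma 2.** *If $B_1,\dots,B_g$ are pairwise disjoint, then $\sum_h(d(B_h)-1)\le t-1$.*

*Proof.* Let $X$ be uniform on $D^k$, and let $J$ be the index of its box. Give $\mathbb R^t$ the inner product $\langle\varphi,\psi\rangle=\mathbb E[\varphi(J)\psi(J)]$. For $f:D^B\to\mathbb R$, define

$$(\Phi_Bf)(j)=\mathbb E[f(X_B)\mid J=j].$$

The rows of the matrix of $\Phi_B$ are nonzero multiples of the indicators of the projections, so $\Phi_B$ has rank $d(B)$. The image $V_B$ of the functions of mean zero therefore has dimension at least $d(B)-1$. It is orthogonal to the constant vector.

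If $B$ and $B'$ are disjoint, then $X_B$ and $X_{B'}$ are independent. They are also independent given $J$, because each $G_j$ is a box. For $f,f'$ of mean zero this gives

$$\langle\Phi_Bf,\Phi_{B'}f'\rangle=\mathbb E[f(X_B)f'(X_{B'})]=0 .$$

Thus the $V_{B_h}$ are pairwise orthogonal subspaces of a space of dimension $t-1$. □

Let $y^j$ be the coordinatewise least point of $G_j$, called its *corner*. Number the boxes by nondecreasing coordinate sum of their corners, so that $y^1=0$.

Boxes with distinct corners have linearly independent indicators. Indeed, a nontrivial combination is nonzero at a corner that is minimal among those with nonzero coefficient. Applying this to the projections gives

$$|\{y^1_B,\dots,y^t_B\}|\le d(B).\tag{1}$$

A *cut* is a pair $(i,b)$ with $b>0$ such that $y^j_i=b$ for some $j$. By (1) and Lemma 2 for singletons, there are at most $t-1$ cuts.

We now give two ways to describe a corner by earlier corners. The first always applies, and uses the classical greedy construction of a dominating set in a tournament. Write $\mathbf e_i$ for the $i$th unit vector.

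**Lemma 3.** *For $j\ge2$, the corner $y^j$ is the coordinatewise maximum of at most $\lceil\log t\rceil$ earlier corners and at most $\lceil\log t\rceil$ vectors $b\,\mathbf e_i$ with $(i,b)$ a cut.*

*Proof.* Put $y=y^j$ and $I=\{i:y_i>0\}$, so that $|I|\le t-1$. For $i\in I$, let $G^i$ be the box that contains $y-\mathbf e_i$, and let $z^i$ be its corner. Then $z^i\le y-\mathbf e_i$, so $z^i$ is earlier than $y$. Hence $y\notin G^i$, and the $i$th interval of $G^i$ ends at $y_i-1$.

Let $i,l\in I$ be distinct. The $i$th interval of $G^l$ contains $y_i$, so $G^l\ne G^i$. These two boxes are therefore disjoint in some coordinate. That coordinate is $i$ or $l$, since in all others both intervals contain the entry of $y$. If it is $i$, then the $i$th interval of $G^l$ contains $y_i$ but not $y_i-1$, and so $z^l_i=y_i$. If it is $l$, then symmetrically $z^i_l=y_l$.

Say that $l$ *covers* $i$ if $l=i$ or $z^l_i=y_i$. Of any two elements of $I$, one covers the other. By averaging, every nonempty $I'\subseteq I$ has an element that covers at least $(|I'|+1)/2$ elements of $I'$. Removing these at least halves $|I'|+1$. Thus at most $\lceil\log t\rceil$ elements $l$ cover all of $I$, and $y$ is the maximum of the corresponding vectors $z^l$ and $y_l\mathbf e_l$. □

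The second description is shorter for most corners. For $j\ge2$, call $B$ *old for $j$* if $y^j_B=y^l_B$ for some $l<j$, and *new for $j$* otherwise. The empty set is old, and subsets of old sets are old. Let $\mu_j(g)$ be the probability that $B$ is new for $j$ when each coordinate is put into $B$ independently with probability $1/g$.

Given a coloring of the coordinates with $g$ colors, divide each color class into *segments* and *breaks* as follows. Scan the class in increasing order, starting with an empty segment. Add the next coordinate to the current segment if the result is old for $j$. Otherwise declare this coordinate a break, and start an empty segment after it. Every segment is then old for $j$.

**Lemma 4.**

*(a) At most $2t/g$ indices $j$ satisfy $\mu_j(g)>1/2$.*

*(b) If $\mu_j(g)\le1/2$, then a uniformly random coloring with $g$ colors has at most $g$ breaks for $j$ in expectation.*

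*Proof.* (a) By (1), a set $B$ is new for at most $d(B)-1$ indices. Apply Lemma 2 to the classes of a random coloring and take expectations. This gives $g\sum_j\mu_j(g)\le t-1$.

(b) Reveal one color class coordinate by coordinate. At the start, and after each break, a further break occurs only if the unrevealed part of the class is new. That part contains each remaining coordinate independently with probability $1/g$. Since supersets of new sets are new, it is new with conditional probability at most $\mu_j(g)\le1/2$. The expected number of breaks in the class is therefore at most $\sum_{a\ge1}2^{-a}=1$. □

*Proof of Theorem 1.* We encode a partition with exactly $t\ge2$ boxes. First list its cuts, using $O(t\log(kN))$ bits. All corners vanish on coordinates without a cut, so we ignore those coordinates. Fewer than $t$ coordinates remain. A coordinate, an entry of a corner, or the index of a corner can now be written with $O(\log t)$ bits. We call a string of this length a *name*.

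Let $\Gamma$ be the least power of two with $\Gamma\ge\log(2t)$. Call $j\ge2$ *exceptional* if $\mu_j(\Gamma)>1/2$. There are at most $2t/\Gamma$ exceptional indices. By Lemma 3, their corners can be described from earlier corners with $O(t)$ names in total.

For every other $j\ge2$, let $g_j\le\Gamma$ be the least power of two with $\mu_j(g_j)\le1/2$. Corners are distinct, so $\mu_j(1)=1$ and $g_j\ge2$. By Lemma 4(a) applied to $g/2$, at most $4t/g$ indices have $g_j=g$. Hence

$$\sum_j g_j\le4t\log\Gamma .$$

Choose one coloring for each $g=2,4,\dots,\Gamma$, and use the coloring with $g_j$ colors for the index $j$. By Lemma 4(b), the colorings can be chosen so that the total number of breaks is at most $\sum_jg_j$. Record them, using $O(t\log\Gamma)$ names.

For each nonexceptional $j$ and each of its color classes, record

- the number of breaks and their positions,
- the entries of $y^j$ at the breaks, and
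- for each segment, the index of an earlier corner that agrees with $y^j$ on it.

This takes $O(t\log\Gamma)$ names in total. After also recording which indices are exceptional, and the values $g_j$, we can recover $y^2,\dots,y^t$ in order.

Reflect every coordinate and encode the greatest points of the boxes in the same way. Another $t$ names match the least points with the greatest points, which determines the partition. The total length is $O(t\log(kN)+t\log t\log\Gamma)$. Summing over the possible numbers of boxes proves the theorem. □

## 4 Algorithms for Inference of Unexpanded Systems

Fix any parameterized system for $L$. Let it have $n$ states, $m$ transitions, and at most $\Delta$ transitions for each state and action. The learner does not know these numbers.

In the spirit of [AD18], we use a separate predictor for each $u\in U$ and $\alpha\in Act$. Let $t=t(u,\alpha)$ be the number of $\alpha$-transitions of the state reached by $u$. Distinct words in $U$ reach distinct states, so

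$$\sum_{u,\alpha}t(u,\alpha)\le m,\qquad \sum_{u,\alpha}(t(u,\alpha)-1)\le m-n|Act|.\tag{2}$$

The *row of a tuple* $x$ is $row(u\alpha(x))$. Whatever $E$ is, the row is constant on each of the $t$ guards.

The predictor keeps a bound $\tau$, initially 1, and the set $S$ of tuples on which its mistakes have been found. It updates the rows of these tuples whenever $E$ grows.

**Definition 2.** A *candidate* is a pair $(\Pi,T)$ such that

- $\Pi$ is a partition of the tuples into at most $\tau$ boxes,
- no box of $\Pi$ contains two tuples of $S$ with different rows, and
- $T$ is a set of boxes of $\Pi$ that are disjoint from $S$.

At a tuple $x$, the candidate *votes* for the common row of the tuples of $S$ in the box of $x$. It *abstains* if there are no such tuples. □

The purpose of $T$ is to make abstentions contribute to progress. The guess at $x$ is a row with the most votes, and is arbitrary if all candidates abstain. When a mistake is found at $x$, we add $x$ to $S$. As long as there is no candidate, we double $\tau$.

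**Query complexity.** We can now prove the main result.

**Theorem 2.** *Let $L$ be accepted by a parameterized system with $n$ states and $m$ transitions, not necessarily expanded.*

*(a) A deterministic algorithm infers $L$ with $O(m\lambda)$ equivalence queries and $O(m\lambda(n+\log c))$ membership queries. All its conjectures have at most $n$ states.*

*(b) A randomized algorithm with a SAT oracle achieves the bounds of (a) in expectation, and runs in expected time polynomial in $m$, $k$, $\log N$ and $c$. Its result is always correct.*

*(c) If conjectures may be arbitrary DFAs, a deterministic algorithm infers $L$ with $O(m(\lambda+\log n))$ equivalence queries and no membership queries.*

*Proof.* (a) Consider one predictor. For fixed $\tau$ there are at most $2^\tau A(\tau)$ candidates, and enlarging $S$ or $E$ can only remove candidates. If $\tau\ge t$, the true partition with $T=\emptyset$ is always a candidate. Hence $\tau<2t$ throughout.

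Suppose that a mistake is found at $x$. The true row received no more votes than the guess, so at most half of the candidates voted for it. When $x$ is added to $S$, every candidate that voted for another row disappears. The abstaining candidates form pairs that differ only in whether $T$ contains the box of $x$, and one member of each pair disappears. So at most three quarters of the candidates survive.

By Theorem 1, there are $O(\tau\lambda)$ mistakes for each value of $\tau$, and thus $O(t\lambda)$ in all. By (2), all predictors together have $O(m\lambda)$ mistakes. Since $n\le m$, Lemma 1 gives $O(m\lambda)$ equivalence queries. Each counterexample costs $O(n+\log c)$ membership queries, and each tuple in a set $S$ costs at most $n$ over the whole run.

(b) We replace the vote by a sample, as in [BCG+96]. We use the following result of [BGP00]: for every NP relation, a randomized algorithm with an NP oracle outputs a uniformly distributed witness of any positive instance in expected polynomial time.

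Encode a candidate as a sorted list of boxes, with a bit for each box. The boxes form a partition exactly when they are pairwise disjoint and their sizes add up to the number of tuples. Candidates can thus be recognized in polynomial time. With the oracle we can therefore test whether one exists, and sample one uniformly.

Before each conjecture, every predictor draws $K=\lceil8\ln(2|U||Act|N^k)\rceil$ independent candidates and lets only these vote. Suppose that more than three quarters of all candidates vote correctly at $x$. By Hoeffding's inequality, the guess at $x$ is then wrong with probability at most $e^{-K/8}$. Call the round *good* if no such failure occurs for any predictor and tuple. Given any history, the round is good with probability at least $1/2$.

By the argument in (a), a mistake in a good round removes at least one eighth of that predictor's candidates. Other rounds never add candidates for a fixed $\tau$. So there are $O(m\lambda)$ good rounds. The number of all rounds is dominated by a sum of $O(m\lambda)$ independent geometric variables of mean 2, which gives the bounds on queries and time.

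(c) For each arity, enumerate the partitions by increasing number of boxes. Describe a system by its accepting states, the self-delimiting index of each of its partitions, and the target of each transition. By Theorem 1, the target system has a description of $O(m(\lambda+\log n))$ bits.

For $b=1,2,4,\dots$, consider the systems that have descriptions of at most $b$ bits and agree with all counterexamples so far. While any remain, conjecture the product DFA that accepts by majority among them. Each counterexample removes at least half, so stage $b$ uses $O(b)$ queries. The algorithm stops at the latest in the first stage that includes the target. □

Once $L$ is known, a parameterized system with the fewest transitions can be found by exhaustive search, without further queries.

**Inference without a SAT oracle.** Lemma 2 also bounds the mistakes of a predictor based on linear algebra. It adapts the inference of multiplicity tree automata [HO06, MW15], and finds cuts by binary search as in [BK98, BJR06].

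**Theorem 3.** *A deterministic polynomial-time algorithm infers $L$ with at most $n+\ell(m-n|Act|)$ equivalence queries and $O(m(\Delta^2+\ell(n+\log c)+\log(kN)))$ membership queries. All its conjectures have at most $n$ states.*

*Proof.* Fix $u$ and $\alpha$, and let $d$ refer to their $t$ guards. Put $F(x,v)=\chi(u\alpha(x)v)$, and add a formal suffix $\top$ with $F(x,\top)=1$. Values of $F$ lie in the field $\mathbb F_2$. We regard $x_B$ as a tuple that is zero outside $B$. A *context* for $B$ is a pair $(z,v)$ with $z_B=0$.

For a fixed context, the function $y\mapsto F(y+z,v)$ on tuples supported in $B$ is a sum of indicators of disjoint projections of guards. A square $0/1$ matrix that is nonsingular over $\mathbb F_2$ is also nonsingular over $\mathbb R$. So a nonsingular matrix with entries $F(y+z,v)$ has at most $d(B)$ rows.

*Data.* Let $D_i$ consist of 0 and the values of the known cuts in coordinate $i$. Call $i$ *active* if $|D_i|>1$. Place the active coordinates, in order of discovery, at the leftmost leaves of a complete binary tree of least height $H$. When the tree overflows, it becomes the left half of a new tree. We identify a node with the set of active coordinates below it.

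The leaf of $i$ has the set $Y=\{b\,\mathbf e_i:b\in D_i\}$, and a vacant leaf has $Y=\{0\}$. An inner node $B$ has a set $Y_B$ of tuples supported in $B$ and a set $Z_B$ of contexts, such that the square matrix $M_B=(F(y+z,v))$ is nonsingular. Initially $Y_B=\{0\}$ and $Z_B=\{(0,\top)\}$. Stored tuples vanish on inactive coordinates, so they remain valid when a coordinate becomes active.

For $y\in\prod_iD_i$ supported in $B$, define $\kappa_B(y)\in\mathbb F_2^{Y_B}$ as follows. At a leaf, it is the unit vector at $y$. At an inner node, it is the unique vector that satisfies

$$F(y+z,v)=\sum_{y'\in Y_B}\kappa_B(y)[y']\,F(y'+z,v)\tag{3}$$

for all $(z,v)\in Z_B$. If (3) fails for some other context, then $B$ is an inner node. Adding $y$ and that context then keeps $M_B$ nonsingular, because the Schur complement is nonzero. We call this an *extension*.

For each inner node $B$ with children $B_1,B_2$, we tabulate $F(y_1+y_2+z,v)$ for all $y_1\in Y_{B_1}$, $y_2\in Y_{B_2}$ and $(z,v)\in Z_B$. At the root $R$ we also tabulate $F(y,v)$ for $y\in Y_R$ and $v\in E$.

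*Prediction.* Round each $x_i$ down to $D_i$, obtaining $\bar x$. Put $\psi_B=\kappa_B(\bar x_B)$ at the leaves, and

$$\psi_B=\sum_{y_1,y_2}\psi_{B_1}[y_1]\,\psi_{B_2}[y_2]\,\kappa_B(y_1+y_2)$$

at the inner nodes. The guess for $F(x,v)$ is $\sum_y\psi_R[y]F(y,v)$. It is computed from the tables alone.

*Repair.* Suppose that the guess for $F(x,v)$ is wrong. If $F(x,v)\ne F(\bar x,v)$, perform binary search on an increasing path of unit steps from $\bar x$ to $x$. With $O(\log(kN))$ queries we find tuples $z-\mathbf e_i$ and $z$ in different guards. Then $(i,z_i)$ is a cut, and it is new because $\bar x_i<z_i\le x_i$.

Otherwise the guess for $F(\bar x,v)$ is also wrong. Compute $\kappa_B(\bar x_B)$ at every node by membership queries. If it always equals $\psi_B$, then (3) fails at the root for $\bar x$ and the context $(0,v)$.

If not, take a lowest node $B$ where the two differ. Multiplying both vectors by $M_B$ gives $(z,v')\in Z_B$ with

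$$F(\bar x_{B_1}+\bar x_{B_2}+z,v')\ne\sum_{y_1,y_2}\kappa_{B_1}(\bar x_{B_1})[y_1]\,\kappa_{B_2}(\bar x_{B_2})[y_2]\,F(y_1+y_2+z,v').$$

Hence (3) fails either for $\bar x_{B_1}$ in the context $(\bar x_{B_2}+z,v')$, or for $\bar x_{B_2}$ in one of the contexts $(y_1+z,v')$. Querying the values $F(y_1+\bar x_{B_2}+z,v')$ reveals which. Every mistake thus yields a new cut or an extension.

*Cost.* There are at most $t-1$ cuts, so $H\le\lceil\log\min(k,t)\rceil$. Nodes on one level are disjoint, so by Lemma 2 each of the $H$ inner levels has at most $t-1$ extensions. There are thus at most $(H+1)(t-1)\le\ell(t-1)$ mistakes. Lemma 1 and (2) give the bound on equivalence queries.

The tree has at most $2t$ leaves, so $\sum|Y_B|\le3t$ on every antichain of nodes. The repairs and the matrices $M_B$ therefore cost $O(t^2(H+1)^2+t\log(kN))$ queries, which is $O(t^3+t\log(kN))$. The tables at the successive roots cost $O(tn\ell)$.

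For the other tables, let $\omega(B)$ be the largest sum $\sum|Y_{B'}|$ over an antichain in the subtree of $B$. Then $\omega(B)\ge\omega(B_1)+\omega(B_2)$. By induction, the sum of $|Y_{B'_1}||Y_{B'_2}|$ over the inner nodes $B'$ of that subtree is at most $\omega(B)^2/2$. Since $\omega(R)\le3t$ and $|Z_B|\le t$, these tables have $O(t^3)$ entries.

Summing with (2) and adding the cost of Lemma 1 gives the bound on membership queries. All computations take polynomial time. □

## 5 A Lower Bound

A standard adversary argument shows how close Theorem 2(c) is to optimal.

**Theorem 4.** *For all $\nu\ge2$ and $a\ge1$, there is a family of parameterized systems with $n=2\nu$ states, at most $m=5a\nu$ transitions and $\Delta\le2$, on which every deterministic learner needs $\Omega(m\log(nkN))$ queries. This holds even if conjectures are arbitrary DFAs.*

*Proof.* The states are $s_1,\dots,s_\nu$ and $q_0,\dots,q_{\nu-1}$. The state $s_1$ is initial, and only $q_0$ is accepting. There are actions $\alpha_1,\dots,\alpha_a$ of arity $k$ and an action $\beta$ of arity 0. The action $\beta$ leads from $s_h$ to $s_{\min(h+1,\nu)}$. Every action leads from $q_h$ to $q_{\max(h-1,0)}$.

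For each of the $a\nu$ pairs $(s_h,\alpha_l)$, the transitions are chosen independently from $K$ options. We use whichever of the following two lists is longer.

- The guard is *true* and the target is some $q_j$. Here $K=\nu$.
- A guard $p_i\ge b$ with $b\ge1$ leads to $q_0$, and its negation leads to $q_1$. Here $K=k(N-1)$.

There are at most $\nu(3a+2)\le5a\nu$ transitions. The acceptance of any word depends on the option of at most one pair.

Order the first list by $j$, and the second lexicographically by $(i,b)$. Each nonempty initial segment is then exactly the set of options under which some word is accepted. For the first list, use $\beta^{h-1}\alpha_l(0)\beta^j$. For the second, use $\beta^{h-1}\alpha_l(N-1,\dots,N-1,b,0,\dots,0)$, with $b$ in position $i$.

The adversary keeps a set of possible options for each pair. It answers a membership query so as to keep at least half of the affected set. While some set has at least two elements, it answers an equivalence query with a word that splits this set as evenly as possible, and keeps the part that contradicts the conjecture. That part is at least a third of the set.

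Initially $K^{a\nu}$ distinct languages are possible, and each query divides their number by at most 3. So at least $a\nu\log_3K$ queries are needed. Finally, $K\ge2$ and $nkN\le4K^2$. □

Thus the bound of Theorem 2(c) is optimal up to a factor $O(\log\log(4\Delta))$ whenever $\Delta$ is polynomial in $nkN$. It is optimal up to a constant factor whenever $\log(2\Delta)\log\log(4\Delta)=O(\log(nkN))$.

## 6 Conclusions

Both query bounds of [BJR06] hold, up to logarithmic factors, with the smallest parameterized system in place of the smallest expanded one. The reason is that guards which are both disjoint and exhaustive carry little more information than a decision tree with equally many leaves.

Three questions remain. We do not know whether the factor $\log\log t$ in Theorem 1 can be removed. We do not know whether the bounds of Theorem 2(a) can be reached in polynomial time without a SAT oracle. Finally, Theorem 4 does not address the factor $n$ in the number of membership queries when conjectures are limited to $n$ states.
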